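# Bounding Stochastic Multiple Resource Schedules by Deterministic Ones: Counterexamples and Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether the optimal cost of scheduling jobs with random processing times and expandable resources can be bounded from below by solving a deterministic instance. Keller and Bayraksan use the rounded-down mean processing times for this purpose. We show that this bound is invalid: on an instance within the ranges of their test problem generator, it exceeds the optimum more than sixfold. We then ask by what number the means must be divided to restore validity. For independent processing times and resource expansion costs alone, the answer is exactly 2. With convex nondecreasing completion costs, such as tardiness, it is $\Delta/2+O(1)$, where $\Delta$ bounds the squared coefficients of variation. For dependent processing times, constant capacities and penalties, and expansion costs alone, it is 2 for one resource class and $\Theta(\log^2 J)$ for $J$ jobs and arbitrarily many classes. The last result also shows that the worst-case ratio of nonpreemptive to preemptive makespan under a conflict graph is $\Theta(\log^2 J)$.

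Keywords: stochastic scheduling, expected value problem, lower bounds, preemption

## 1 Introduction

We consider the stochastic multiple resource constrained scheduling problem (SMRCSP) of Keller and Bayraksan (2010). Start times are fixed before processing times are known, and demand above the capacity of a resource is met at a penalty. The model is intended for settings such as operating rooms and consulting teams.

Large instances cannot be solved exactly, so a relative optimality gap requires a lower bound on the optimum. In their Section 4.2, Keller and Bayraksan replace each processing time by its mean, rounded down, and state that the resulting expected value problem gives such a bound. The percentage gaps in their Tables 5–7 rely on this statement. We show that it is false and determine how far it can be repaired. Their decomposition and sampling algorithms do not depend on it.

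The expected value problem is a lower bound when cost is convex in the random data (Madansky, 1960; Birge and Louveaux, 1997). This covers random right-hand sides, and critical paths in projects without resource constraints (Fulkerson, 1962). It does not cover processing times in SMRCSP. A job that grows longer may pass through a congested interval and then enter an idle one, so its cost is not convex in its length.

The closest positive results concern weighted completion time on parallel machines. Möhring et al. (1999) bound the cost of adaptive policies using mean processing times and a correction that depends on the coefficients of variation. Skutella et al. (2016) use the survival probabilities of jobs in a time-indexed relaxation, and von Aspern et al. (2026) give a recent relaxation with improved guarantees. Our question differs in two ways. We allow overload costs on several resources, as in resource leveling (Bendotti et al., 2024), and we ask for a bound that is itself an instance of the deterministic problem. We know of no earlier sharp results on this question.

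For independent processing times and nondecreasing completion costs, we give a necessary and sufficient condition under which a fixed processing time can replace a random one in every instance. For dependent processing times, the question is tied to the gap between preemptive and nonpreemptive schedules. For $J$ jobs of equal length under a conflict graph, this gap is the ratio of the chromatic number to the fractional chromatic number, which is $\Theta(\log J)$ in the worst case (Lovász, 1975, 1978). We show that unequal lengths raise it to $\Theta(\log^2 J)$. The upper bound uses standard covering arguments. To our knowledge, the matching construction is new.

Section 2 fixes notation. Section 3 treats independent processing times, beginning with the counterexamples. Section 4 treats dependent processing times, and Section 5 collects the implications.

## 2 Problem Formulation

We write SMRCSP in terms of start times and assume that only processing times are random.

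**Indices**

| | |
|---|---|
| $j$ | jobs, $j=1,\dots,J$ |
| $t$ | periods, $t=1,\dots,T$ |
| $k$ | resource classes, $k=1,\dots,K$ |

**Parameters**

| | |
|---|---|
| $p_j$ | random processing time, with values in $\{0,\dots,T\}$ |
| $\bar p_j,\ p_j^{\max}$ | mean and largest value of $p_j$ |
| $\Delta_j$ | $\operatorname{var}(p_j)/\bar p_j^{\,2}$, taken as 0 if $\bar p_j=0$ |
| $g_j(c)$ | nonnegative, nondecreasing cost of completing job $j$ at time $c$ |
| $r_{jk}\ge0$ | consumption of class $k$ by job $j$ per period |
| $R_{tk},\ U_{tk}\ge0$ | capacity, and limit on expansion at the lower penalty |
| $0\le b_{tk}\le B_{tk}$ | unit penalties within and beyond that limit |

**Decision Variables**

| | |
|---|---|
| $s_j$ | integer start time, $0\le s_j\le T-p_j^{\max}$; job $j$ occupies periods $s_j+1,\dots,s_j+p_j$ |

**Formulation**

Solving the second stage shows that a load $y$ on class $k$ in period $t$ costs
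$$\psi_{tk}(y)=b_{tk}(y-R_{tk})^+ +(B_{tk}-b_{tk})(y-R_{tk}-U_{tk})^+ .$$
Running a set $A$ of jobs in period $t$ therefore costs $\phi_t(A)=\sum_k\psi_{tk}\big(\sum_{j\in A}r_{jk}\big)$. With $A_t=\{j:s_j<t\le s_j+p_j\}$, the optimal value is
$$z^*=\min_s\ E\Big[\sum_j g_j(s_j+p_j)+\sum_t\phi_t(A_t)\Big].\tag{1}$$
Each $\psi_{tk}$ is convex and nondecreasing and vanishes at 0, so it is superadditive. When we give a resource a single penalty, we mean $b_{tk}=B_{tk}$.

An instance is *stationary* if capacities, expansion limits and penalties do not depend on $t$. It is a *leveling* instance if every $g_j$ is zero.

Let $z(d)$ be the optimal value when each $p_j$ is replaced by a fixed integer $d_j$, so that $0\le s_j\le T-d_j$. Due dates are absorbed in $g_j$, so the letter $d$ always denotes a processing time. For a *divisor* $\lambda\ge1$, let $z_\lambda$ be $z(d)$ with $d_j=\lfloor\bar p_j/\lambda\rfloor$. The statement under examination is $z_1\le z^*$.

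## 3 Independent Processing Times

Section 3.1 gives two counterexamples. Section 3.2 characterizes the fixed processing times that can replace a given distribution, and Section 3.3 derives the divisors.

### 3.1 Counterexamples

The generator in Table 1 of Keller and Bayraksan (2010) gives each random job two processing times that differ by 5. We take them to be equally likely. Both examples are stationary, with $K=5$ and tardiness costs $g_j(c)=(c-10)^+$.

**Example 1:** Let $J=20$, $T=50$, $r_{jk}=5$, $R_k=80$, $U_k=8$, $b_k=10$ and $B_k=20$. Ten jobs have length 26. The other ten independently have length 24 or 29. All of these values lie within the generator's ranges.

In the expected value problem every job has length 26, so every job occupies periods 25 and 26. In these periods each class is overloaded by 20 units, at a cost of 320. Each job is tardy by at least 16. Hence
$$z_1\ge 2\cdot5\cdot320+20\cdot16=3520.$$

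In the stochastic problem, start four deterministic jobs at time 24 and all others at time 0. The expected tardiness is 421. Overload occurs only in periods 25 and 26, and only if 7, 8, 9 or 10 of the random jobs are long. Thus
$$z^*\le 421+10\cdot\frac{120\cdot50+45\cdot120+10\cdot220+320}{1024}<557,$$
and $z_1>6z^*$.

**Example 2:** In the experiments that use the bound, every job is random and the horizon is extended from 50 to 60. The bound fails in this family too. Let $J=80$, $T=60$, $r_{jk}=1$, $b_k=1$ and $B_k=10$. Let $(R_1,U_1)=(56,6)$ and $(R_k,U_k)=(78,8)$ for $k>1$. Every job independently has length 27 or 32.

With fixed lengths 29, total tardiness is $1520+\sum_js_j$. In each period $t\le29$, the number of jobs not yet started plus the overload on class 1 is at least 24. Hence $z_1\ge1520+29\cdot24=2216$.

In the stochastic problem, start 56 jobs at time 0 and 24 jobs at time 27. The expected tardiness is 2208, and overload occurs only in periods 28–32. Let $28+Y$ be the number of long jobs among the first 56. Then $Y$ is symmetric and $EY^4\le3\cdot14^2$. Since $(y-a)^+\le 27y^4/(256a^3)$ for $y\ge0$ and $a>0$, we have $E(Y-a)^+\le32/a^3$. The expected penalty in each of the five periods is at most
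$$E\big[(Y-4)^++9(Y-10)^++40(Y-26)^+\big]<1.$$
Therefore $z^*<2213<z_1$.

These examples refute the general statement. We make no claim about the particular instances behind the published tables.

### 3.2 Valid Fixed Processing Times

Consider a job with processing time $p$ and completion cost $g$. Call an integer $0\le d\le p^{\max}$ *valid* for $(p,g)$ if replacing $p$ by $d$ does not increase the optimal value of any instance that contains this job and has independent processing times. The value $d=0$ is always valid. Replacing jobs one at a time shows that $z(d)\le z^*$ whenever every $d_j$ is valid.

For $d\ge1$, let $q_i=P(p\ge id)$, so that $\sum_{i\ge1}q_i=E\lfloor p/d\rfloor$. If this sum is at least 1, let $n$ be the first index with $q_1+\dots+q_n\ge1$, and define a random index $I\in\{1,\dots,n\}$ by
$$P(I=i)=q_i\quad(i<n),\qquad P(I=n)=1-\sum_{i=1}^{n-1}q_i\le q_n.\tag{2}$$

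**Theorem 1.** *Let $1\le d\le p^{\max}$, and let $g$ be nonnegative and nondecreasing. Then $d$ is valid for $(p,g)$ if and only if*

*(a) $E\lfloor p/d\rfloor\ge1$, and*

*(b) $E\,g(s+dI)\le E\,g(s+p)$ for every integer $s\ge0$.*

*If $d$ is not valid, this is shown by a stationary instance in which all other jobs are deterministic. If also $g=0$, it can be taken to be a leveling instance.*

*Proof.* Suppose (a) and (b) hold. Take an optimal schedule. Let $j$ be the job, $s$ its start time, and $A'_t$ the set of other jobs running in period $t$. Define
$$\pi_t=E\big[\phi_t(A'_t\cup\{j\})-\phi_t(A'_t)\big]\ge0.$$
By independence, job $j$ adds
$$E\,g(s+p)+\sum_{v=1}^{p^{\max}}\pi_{s+v}P(p\ge v)\tag{3}$$
to the expected cost of the other jobs.

Now give the job length $d$ and start it at $s+(I-1)d$, with $I$ drawn independently. This is feasible because $q_n>0$ implies $nd\le p^{\max}$. If $(i-1)d<v\le id$, period $s+v$ is occupied with probability $P(I=i)\le q_i\le P(p\ge v)$. Together with (b), this shows that the expected added cost is at most (3). Some value of $I$ does at least as well as the average, so $d$ is valid.

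For the converse, we first show how stationary resources can charge the job an arbitrary price $\pi_t\ge0$ for occupying period $t$. For $a=1,\dots,T$, add a job $X_a$ of length $a$ and a job $Y_a$ of length $T-a+1$. Add the following resources, each consumed at unit rate by the jobs named:

- for each $a<a'$, one with capacity 1 and a large penalty $W$, used by $X_a$ and $Y_{a'}$;
- for each $t$, one with capacity 2 and penalty $\pi_t$, used by $X_t$, $Y_t$ and job $j$.

Suppose no penalty $W$ is paid. For $a<T$, the jobs $X_a$ and $Y_{a+1}$ then partition the horizon, so $X_a$ is a prefix or a suffix. Since $X_1$ avoids $Y_{a+1}$, it lies inside $X_a$. Hence either $X_a$ occupies $[1,a]$ and $Y_a$ occupies $[a,T]$ for all $a$, or the layout is the mirror image of this one. In the first layout, $X_t$ and $Y_t$ meet exactly in period $t$, which gives the desired prices. Giving $X_1$ the completion cost $W(c-1)^+$ excludes the mirror image. In both cases below we take $W>V$ and show that the optimum is below $V$ before the replacement and at least $V$ after it.

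If (a) fails, let $T=p^{\max}$. Set $\pi_t=V$ when $d$ divides $t$, and $\pi_t=0$ otherwise. The random job costs $E\,g(p)+V\,E\lfloor p/d\rfloor$, which is less than $V$ for large $V$. Any $d$ consecutive periods cost $V$ in either layout, so $X_1$ needs no completion cost.

If (a) holds and (b) fails at $s$, let $T=s+p^{\max}$ and $V=g(s+nd)$, and exclude the mirror image. Set
$$\pi_t=V\quad(t\le s),\qquad \pi_{s+id}=V-g(s+id)\quad(1\le i<n),$$
with all other prices zero. A job of length $d$ that starts before $s$ pays at least $V$. Otherwise it occupies some period $s+id$ with $i\ge1$ and completes no earlier, so it again pays at least $V$. By (2), the random job started at $s$ costs
$$E\,g(s+p)+V-E\,g(s+dI)<V.\qquad\square$$

When $g=0$, condition (a) alone decides validity. For a job that is equally likely to take $a$ or $a+5$ periods, with $a\ge4$, every $d>a$ has $E\lfloor p/d\rfloor\le1/2$. For these test distributions, no value above the *minimum* processing time is valid.

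### 3.3 Sharp Divisors

Define
$$\Lambda(\Delta)=\min\Big\{2+\Delta,\ \frac{7+\Delta}{2}\Big\}.$$

**Theorem 2.** *Suppose processing times are independent.*

*(i) Every leveling instance satisfies $z_2\le z^*$.*

*(ii) If every $g_j$ is convex and nondecreasing and $d_j=\lfloor\bar p_j/\Lambda(\Delta_j)\rfloor$, then $z(d)\le z^*$.*

*(iii) For $1\le\lambda<2$ and $\Delta>0$, the ratio $z_\lambda/z^*$ is unbounded over stationary leveling instances with $K=1$ and all $\Delta_j\le\Delta$.*

*(iv) For integer $\Delta\ge1$ and $1\le\lambda<1+\Delta/2$, some stationary instance with $K=1$, $g_j(c)=c$ and all $\Delta_j=\Delta$ has $z_\lambda>z^*$.*

*Proof.* (i) If $1\le d\le\bar p/2$, then $E\lfloor p/d\rfloor>\bar p/d-1\ge1$. Theorem 1 applies.

(ii) Fix a job with $d\ge1$ and drop its index. Let $Y=p/d$ and write $EY=m+2$. The choice of $d$ gives $m\ge0$ and
$$\Delta\le\max\{m,\ 2m-3\}.\tag{4}$$
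Condition (a) holds as in (i). On the nonnegative integers, $g(s+\cdot)$ is a constant plus a nonnegative combination of functions $(\cdot-a)^+$ with $a\ge0$. Since $I\le n$, condition (b) follows if
$$E(I-a)^+\le E(Y-a)^+\qquad\text{for all real } a\in[0,n].\tag{5}$$
We assume that (5) fails and contradict (4).

Let $u_i=P(I>i)$ and $q_0=1$. Since $P(Y>y)\le q_{\lfloor y\rfloor}$,
$$E(Y-a)^+\ge h(a):=m+2-\int_0^a q_{\lfloor y\rfloor}\,dy .$$
For integers $1\le l\le n$, we have $h(l)=m+u_{l-1}$. Both $h(a)$ and $E(I-a)^+$ are linear between consecutive integers, and both have slope $-1$ on $[0,1]$. The failure of (5) therefore gives an integer $1\le l\le n$ with
$$\sum_{i=l}^{n-1}u_i>m+u_{l-1}.$$
This forces $l\le n-2$. Also, $u_{l-1}=u_l+q_l\ge u_l+u_{n-1}$ by (2). The probabilities in (2) are nonincreasing, so $u_i\le1-i/n$. Combining these facts,
$$m<\sum_{i=2}^{n-2}u_i\le\frac{n-3}{2}.$$
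The integer $\nu=n-2$ thus satisfies $\nu>2m+1$, and in particular $\nu\ge2$.

Let $q=q_n>0$. Since $(n-1)q\le q_1+\dots+q_{n-1}<1$, the number $x=\nu q/(1-q)$ lies in $(0,1)$. Using $h(n)\ge m$, we obtain
$$\operatorname{cov}\big(Y,\mathbf 1\{Y\ge n\}\big)=E(Y-n)^++(\nu-m)q\ge m(1-q)+\nu q .$$
The Cauchy–Schwarz inequality now gives
$$\Delta(m+2)^2=\operatorname{var}Y\ge\frac{\big(m(1-q)+\nu q\big)^2}{q(1-q)}=\frac{\nu(m+x)^2}{x}.\tag{6}$$
There are three cases.

1. If $m=0$, then (6) gives $\Delta>0$.
2. If $0<m\le1$, the right side of (6) is at least $4\nu m$. Since $4\nu>4+2(2m+1)>(m+2)^2$, we get $\Delta>m>2m-3$.
3. If $m>1$, then $(m+x)^2/x$ is decreasing on $(0,1]$. The right side of (6) therefore exceeds $(2m+1)(m+1)^2=2m^3+5m^2+4m+1$. This exceeds both $m(m+2)^2$ and $(2m-3)(m+2)^2$.

Each case contradicts (4).

(iii) Choose $q\in(\lambda/2,1)$ with $(1-q)/q\le\Delta$. Each job has length $T$ with probability $q$ and length 1 otherwise, so $\Delta_j\le\Delta$. Consumptions and the penalty are 1, and the capacity is $J-1$. All jobs must start at 0, so $z^*=1+(T-1)q^J$, which is at most 2 for large $J$.

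The fixed length is $d\ge\lfloor qT/\lambda\rfloor$. In any schedule all jobs occupy the central $2d-T$ periods. Hence $z_\lambda\ge2d-T$, which tends to infinity with $T$.

(iv) Let $\kappa=1+\Delta$. Each job has length $T$ with probability $1/\kappa$ and length 0 otherwise, so $\Delta_j=\Delta$. Consumptions are 1, the capacity is $R=J/\kappa$, and the penalty is $T$. With all jobs started at 0, the load has mean $R$ and variance at most $J$. Thus
$$z^*\le JT/\kappa+T^2\sqrt J .$$

Let $d=\lfloor T/(\kappa\lambda)\rfloor$, and take $T$ so large that $d(1+\Delta/2)>T/\kappa$. A job of length $d$ occupies exactly one period of the form $id$ and completes no earlier. Let $N_i$ jobs occupy period $id$. Since $T\ge\kappa d$, the cost is at least
$$\sum_{i\ge1} id\,N_i+\sum_{i=1}^{\kappa-1}(\kappa-i)d\,(N_i-R)\ \ge\ \kappa dJ-\frac{\kappa(\kappa-1)}{2}dR=Jd\Big(1+\frac\Delta2\Big).$$
This exceeds $z^*$ for large $J$. $\square$

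For convex completion costs and all $\Delta_j\le\Delta$, where $\Delta>0$, the best divisor therefore lies between $\max\{2,\,1+\lfloor\Delta\rfloor/2\}$ and $\Lambda(\Delta)$. These bounds differ by less than 3, and both tend to 2 as $\Delta\downarrow0$.

**Comparison with Mean Loads:** Jensen's inequality does give a valid bound if loads, rather than processing times, are replaced by their means. The bound from Theorem 1 can be much stronger. Take the jobs of part (iv) with $g_j=0$ and with $\kappa$ dividing $J$ and $T$. Give each pair of jobs its own resource with unit capacity and penalty. The mean-load bound is 0. In contrast, $d=T/\kappa$ is valid, and $z(d)=T\binom{J/\kappa}{2}$ is asymptotic to $z^*=T\binom J2/\kappa^2$ as $J\to\infty$.

## 4 Dependent Processing Times

We now allow any joint distribution of processing times. Throughout this section we consider stationary leveling instances, and we drop the index $t$ from $\phi$ and $\psi$.

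### 4.1 Sufficient Divisors

Part (i) below adapts the list scheduling argument of Garey and Graham (1975) to overload costs. Part (ii) applies randomized set covering to groups of jobs of similar length.

**Theorem 3.** *Every stationary leveling instance satisfies $z_\lambda\le z^*$ for (i) $\lambda=2K$ and (ii) $\lambda=1+4\lceil\log_2J\rceil\lceil\ln 2J\rceil$.*

*Proof.* In an optimal schedule, let $A$ be the set of jobs running in a random scenario during a uniformly random period. Then
$$P(j\in A)=\bar p_j/T,\qquad z^*=T\,E\phi(A).\tag{7}$$
Let $y_k=\sum_{j\in A}r_{jk}$ and $d_j=\lfloor\bar p_j/\lambda\rfloor$. By superadditivity,
$$\sum_jd_j\psi_k(r_{jk})\le\frac T\lambda E\psi_k(y_k).\tag{8}$$
Jobs with $d_j=0$ need not be scheduled.

(i) Let $\bar y_k=Ey_k$. Classes with $\bar y_k=0$ are unused and can be ignored. Define scaled consumptions $a_{jk}=\min\{1,r_{jk}/\bar y_k\}$. In each period in turn, start a maximal set of waiting jobs subject to a scaled load of at most 1 on every class. The total scaled work is
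$$\sum_{j,k}d_ja_{jk}\le KT/\lambda=T/2.\tag{9}$$

Suppose the schedule extends beyond period $T$, and let $D=\lceil T/2\rceil$. None of the periods $1,\dots,2D$ is idle. For $t\le D$, a job running in period $t+D$ was left waiting in period $t$, because its length is at most $D$. Hence, on some class, the scaled loads in periods $t$ and $t+D$ sum to more than 1. Summing over $t$ contradicts (9), so the schedule fits in the horizon.

It remains to bound the cost on class $k$. A job with $r_{jk}\ge\bar y_k$ is the only user of that class while it runs, so (8) bounds the cost of such periods. Any other period has load $y\le\bar y_k$ and, by convexity, costs at most $y\,\psi_k(\bar y_k)/\bar y_k$. These periods together cost at most $(T/\lambda)\psi_k(\bar y_k)\le(T/\lambda)E\psi_k(y_k)$. Summing over $k$ gives a total of at most $2z^*/\lambda\le z^*$.

(ii) Let $L=\lceil\log_2J\rceil$ and $h=\lceil\ln2J\rceil$. For $i=1,\dots,L$, group $i$ consists of the jobs with $2^{-i}<\bar p_j/T\le2^{1-i}$. The remaining jobs have $\bar p_j\le T/J$. Run them one at a time. This takes at most $T/\lambda$ periods and, by (8), costs at most $z^*/\lambda$.

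For group $i$, draw $2^ih$ independent copies of $A$. Give each copy its own block of $\lfloor2^{1-i}T/\lambda\rfloor$ periods. Place each job of the group in one block whose copy contains it. A given job has no such block with probability at most $e^{-h}\le1/(2J)$, so all jobs are placed with probability at least $1/2$.

Charge each block its length times $\phi$ of its copy. By (7), the expected total charge is at most $2hLz^*/\lambda$. Conditional on all jobs being placed, it is at most twice this amount. Some outcome therefore gives a schedule of length at most $(1+2hL)T/\lambda\le T$ and cost at most $(1+4hL)z^*/\lambda=z^*$. $\square$

Together with Theorem 2(iii), part (i) shows that the best divisor for $K=1$ is exactly 2, with or without independence.

### 4.2 A Matching Lower Bound

Theorem 3(ii) loses one logarithm in covering each group and another in scheduling the groups separately. We show that both losses can occur at once, even when resources express only pairwise conflicts.

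**Construction:** Let $L$ be a large multiple of 4, and set
$$M=2^{10L},\qquad N=M^4,\qquad \ell_i=2^{L+i}\ \ (i=1,\dots,L),\qquad \ell=\ell_L=2^{2L}.$$
Let $\Omega=\{1,\dots,M\}$. We use a random set system of the kind familiar from integrality gaps for set covering.

**Lemma 1.** *For large $L$, there are lists $\mathcal F_1,\dots,\mathcal F_L$, where $\mathcal F_i$ consists of $N$ subsets of $\Omega$ of size $\ell_i$, such that for each $i$:*

*(i) every $H\subseteq\Omega$ with $|H|\le LM/(4\ell_i)$ is disjoint from at least $2^{-L-1}N$ members of $\mathcal F_i$;*

*(ii) every pair of distinct points lies in at most $2N\ell^2/M^2$ members of $\mathcal F_i$.*

*Proof.* Choose all members independently and uniformly. A member of $\mathcal F_i$ avoids a given $H$ as in (i) with probability
$$\prod_{v=0}^{\ell_i-1}\Big(1-\frac{|H|}{M-v}\Big)\ge\Big(1-\frac{L}{2\ell_i}\Big)^{\ell_i}\ge2^{-L}.$$
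Here we used $\ell_i\le M/2$ and the inequality $1-x\ge4^{-x}$ on $[0,1/2]$. A member contains a given pair with probability at most $\ell^2/M^2$.

An average of $N$ independent indicators deviates from its mean by at least $\epsilon$ in a given direction with probability at most $e^{-2N\epsilon^2}$ (Hoeffding, 1963). Hence (i) or (ii) fails with probability at most
$$L\,2^M\exp(-2^{-2L-1}N)+LM^2\exp(-2\ell^4),$$
which tends to 0. $\square$

Create one job for each member of each list, so that $J=LN=L\,2^{40L}$. Write $S_j$ for the set belonging to job $j$. Two jobs *conflict* if their sets are disjoint.

**Lemma 2.** *Give the jobs of $\mathcal F_i$ length $\ell_i$. For large $L$, every nonpreemptive schedule in $T_0=L^2M/8$ periods runs two conflicting jobs in the same period.*

*Proof.* Suppose some schedule does not. The sets of the jobs running in any period then intersect pairwise. Call a period *mixed* if these sets have no common point. Label every other period with a common point, using any label for an idle period. A *stretch* is a maximal interval of labeled periods with the same label. A job is *exceptional* if it does not lie within a single stretch.

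We first show that few jobs are exceptional, using a standard argument for intersecting families without a common point (cf. Hilton and Milner, 1967). Let $t$ be mixed, and fix a set $S$ running in period $t$. For each $a\in S$, fix a running set $S^a$ that omits $a$. Every running set contains some $a\in S$ and also some point of $S^a$. It therefore contains one of at most $\ell^2$ fixed pairs of distinct points.

If periods $t$ and $t+1$ have different labels, the set of every job that runs in both contains that pair of labels. Every exceptional job falls under one of these two cases for some $t$. By Lemma 1(ii), the number of exceptional jobs in $\mathcal F_i$ is at most
$$T_0\,\ell^2\cdot\frac{2N\ell^2}{M^2}=\frac{L^2}{4}\,2^{-2L}N<2^{-L-1}N.\tag{10}$$

Let $n_i$ be the number of stretches of length at least $\ell_i$, and let $H_i$ be the set of their labels. The set of every nonexceptional job of $\mathcal F_i$ meets $H_i$. By (10) and Lemma 1(i),
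$$n_i\ge|H_i|>\frac{LM}{4\ell_i}.$$
Since the $\ell_i$ double at each step, a stretch of length $w$ satisfies $w\ge\sum_{i:\,\ell_i\le w}\ell_i/2$. Summing over the stretches gives
$$T_0\ge\sum_{i=1}^L\frac{n_i\ell_i}{2}>\frac{L^2M}{8}=T_0,$$
a contradiction. $\square$

**Theorem 4.** *There is a constant $c>0$ with the following property. For all sufficiently large $J$ and every $C>0$, there is a stationary leveling instance with $J$ jobs, dependent positive processing times, unit capacities and 0–1 consumptions, such that*
$$z_\lambda>Cz^*\qquad\text{for every }1\le\lambda\le c\log^2J.$$

*Proof.* Use the jobs constructed above. Give each conflicting pair its own resource, with unit capacity, consumption and penalty. Let $T=\gamma T_0$ for a positive integer $\gamma$. Draw $\omega$ uniformly from $\Omega$, and set $p_j=T$ if $\omega\in S_j$ and $p_j=1$ otherwise.

Start all jobs at 0. After period 1, the sets of all running jobs contain $\omega$, so no two of these jobs conflict. Hence $z^*\le J^2$ for every $\gamma$.

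A job of $\mathcal F_i$ has $\bar p_j\ge T\ell_i/M=\gamma\ell_iL^2/8$. If $\lambda\le L^2/8$, its fixed length is therefore at least $\gamma\ell_i$. Take any schedule with these fixed lengths, and keep only the $T_0$ periods in one residue class modulo $\gamma$. Each job of $\mathcal F_i$ occupies at least $\ell_i$ consecutive periods among those kept. By Lemma 2, one of the kept periods has a conflict. This holds for each residue class, so $z_\lambda\ge\gamma$.

For general $J$, take the largest multiple $L$ of 4 with $L\,2^{40L}\le J$, and add unit jobs that consume nothing. Then $L=\Theta(\log J)$. Choosing $\gamma>CJ^2$ completes the proof. $\square$

The construction also gives a result on deterministic scheduling.

**Corollary 1.** *Over all instances with $J$ jobs of arbitrary fixed lengths and a graph of pairwise conflicts, the worst-case ratio of optimal nonpreemptive makespan to optimal preemptive makespan is $\Theta(\log^2J)$.*

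*Proof.* For the jobs of Lemma 2, running job $j$ in the periods listed in $S_j$ gives a conflict-free preemptive schedule of length $M$. The ratio therefore exceeds $L^2/8$, and we pad to general $J$ as above.

Conversely, take a preemptive schedule of length $Q$, and let $A$ be the set of jobs running at a uniformly random time. Apply the construction of Theorem 3(ii) to $A$, with $Q$ in place of $T$, unshortened jobs, and blocks of length $2^{1-i}Q$. The result is a conflict-free nonpreemptive schedule of length at most $(1+2\lceil\log_2J\rceil\lceil\ln2J\rceil)Q$. $\square$

## 5 Conclusions

The expected value problem does not bound SMRCSP from below when processing times are random, even within the test families for which the bound was proposed. In the settings studied here, validity can be restored by shortening the jobs, and we have given matching or nearly matching bounds on the shortening required. The main implications are as follows.

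- With independent processing times and expansion costs alone, a fixed length $d\ge1$ is valid exactly when $E\lfloor p/d\rfloor\ge1$. Half the mean, rounded down, always works, and no larger fraction does.
- With independent processing times and convex nondecreasing completion costs, no constant divisor works for all distributions. The best divisor is $\Delta/2+O(1)$.
- For stationary leveling instances with dependent processing times, the best divisor is 2 for one resource class and $\Theta(\log^2J)$ for arbitrarily many. We have not determined its order in $K$, or the effect of combining dependence with completion costs.
- Shortening jobs lowers the resource density, so these bounds can be weak on a given instance. When they are, a relative gap can instead be based on the mean-load relaxation or on a statistical lower bound.

## References

Bendotti, P., L. Brunod Indrigo, P. Chrétienne, and B. Escoffier (2024). Resource leveling: Complexity of a UET two-processor scheduling variant and related problems. arXiv:2406.08104.

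Birge, J. and F. Louveaux (1997). *Introduction to Stochastic Programming*. Springer.

Fulkerson, D. (1962). Expected critical path lengths in PERT networks. *Operations Research 10*, 808–817.

Garey, M. and R. Graham (1975). Bounds for multiprocessor scheduling with resource constraints. *SIAM Journal on Computing 4*, 187–200.

Hilton, A. and E. Milner (1967). Some intersection theorems for systems of finite sets. *Quarterly Journal of Mathematics 18*, 369–384.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Keller, B. and G. Bayraksan (2010). Scheduling jobs sharing multiple resources under uncertainty: A stochastic programming approach. *IIE Transactions 42*, 16–30.

Lovász, L. (1975). On the ratio of optimal integral and fractional covers. *Discrete Mathematics 13*, 383–390.

Lovász, L. (1978). Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory, Series A 25*, 319–324.

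Madansky, A. (1960). Inequalities for stochastic linear programming problems. *Management Science 6*, 197–204.

Möhring, R., A. Schulz, and M. Uetz (1999). Approximation in stochastic scheduling: The power of LP-based priority policies. *Journal of the ACM 46*, 924–942.

Skutella, M., M. Sviridenko, and M. Uetz (2016). Unrelated machine scheduling with stochastic processing times. *Mathematics of Operations Research 41*, 851–864.

von Aspern, M., A. Schulz, and E. Vairo (2026). Via a new LP relaxation: Stronger performance guarantees for WSEPT, and an LP-based proof of Kawaguchi & Kyan. arXiv:2611.30731.
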